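\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\met}{\mathsf{m}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\fl}{\lfloor j/k\rfloor}

\begin{document}

\title{The Diversity--Multiplexing Tradeoff of Optimally Filtered Channel Shortening with I.I.D.\ Quadrature-Symmetric Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much trellis memory a transmit filter can save in a channel-shortening detector. The channel has $L_H+1$ independent Rayleigh taps known at both ends, all filters are time-invariant, and the detector has memory $L$. The symbols are i.i.d., with a law invariant under $90^\circ$ rotations, and the rate is the generalized mutual information. For this model we find the exact diversity--multiplexing tradeoff. With one receive antenna and a flat or waterfilling spectrum, the tradeoff of the full-complexity detector requires $L\ge L_H$. With Gaussian inputs and the optimal transmit filter, it is reached if and only if $L+1\ge\frac12(L_H+1)$. When the input law is optimized too, it is reached if and only if $L+1\ge\frac25(L_H+1)$. The last tradeoff is approached by a QAM constellation that uses its four corners unusually often, and its converse covers all input laws, filters and target responses in the model. We also show that Gaussian inputs can lose almost half of the high-SNR slope on a fixed channel.
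\end{abstract}

\section{Introduction}

Two classical facts govern the intersymbol interference (ISI) channel. Its capacity is attained by Gaussian inputs and waterfilling \cite{Hi88}. Optimal detection of a $U$-point constellation can be performed on a trellis with $U^{L_H}$ states, where $L_H$ is the channel memory \cite{Fo72}. Channel shortening \cite{FaMa73} replaces this detector by a linear filter followed by a trellis with $U^L$ states. Its achievable rate, in the sense of mismatched decoding \cite{GaLaTe00}, was studied in \cite{AbLa00} and maximized in closed form for Gaussian inputs by Rusek and Prlja \cite{RuPr12}; see also \cite{RuEd14}.

Modenini, Rusek and Colavolpe \cite{MoRuCo13} asked what the transmitter should do for such a receiver. For Gaussian inputs, they described the optimal transmit filter up to $L+1$ constants, to be found numerically. They also showed that waterfilling never shortens the channel. Two questions were left open. How much detector memory is the optimal filter worth? And do Gaussian inputs remain the right choice when the memory is constrained?

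On fading channels, the diversity--multiplexing tradeoff (DMT) \cite{ZhTs03} makes these questions precise. An unconstrained receiver with one antenna has diversity $(L_H+1)(1-r)$ at multiplexing gain $r$ \cite{GrTs09}. Linear equalizers, which correspond to $L=0$, were examined from this viewpoint by Slock \cite{Sl06,Sl08}. They have full diversity at a fixed rate if they minimize the mean-square error \cite{TaNoAl11}, but lose diversity when the rate grows. We know of no earlier determination of the DMT for $0<L<L_H$, and of no converse for channel shortening that is tight over non-Gaussian inputs.

In this paper we find the DMT without a transmit filter, with the transceiver of \cite{MoRuCo13}, and with the filter and the input law optimized jointly. \emph{With one antenna, the detector matches the full-complexity tradeoff exactly when it has, respectively, all, at least one half, or at least two fifths of the number of channel taps.} A transmit filter can therefore reduce the exponent of the trellis size, although waterfilling cannot, and Gaussian inputs are in general suboptimal.

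The converses concern the architecture of \cite{MoRuCo13}: i.i.d.\ symbols, time-invariant filters and a quadratic trellis metric, assessed by generalized mutual information. We further assume quadrature symmetry, which holds for square QAM, for PSK of order divisible by four and for circular Gaussian inputs. Codebooks with dependent symbols \cite{Hu19}, block equalizers \cite{MaZh08} and decision feedback lie outside this model.

The paper proceeds as follows. Section II sets up the problem and Section III states the tradeoff. Section IV treats fixed channels, and Section V uncoded transmission. Examples are given in Section VI and conclusions in Section VII. The proofs are in the appendices.

\section{Preliminaries}

Logarithms are natural, and $\int$ denotes integration over the unit circle with total measure one. A filter with taps $f_\ell$ is identified with the function $\sum_\ell f_\ell x^\ell$ of $x=e^{-\mathrm{i}\omega}$, and $\star$ denotes convolution.

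\subsection{System Model}

The symbols $a_t$, $t\in\mathbb Z$, are i.i.d. Their law is \emph{admissible} if $\E|a_t|^2=1$ and $\mathrm{i}a_t$ has the same law as $a_t$. They pass through a transmit filter $P$ whose spectrum $S=|P|^2$ satisfies $\int S\le1$. Antenna $\nu\in\{1,\dots,n\}$ receives
\[
y_\nu=\sqrt\rho\;H_\nu\star P\star a+w_\nu ,
\]
where the $w_\nu$ are independent white circular Gaussian noises of unit variance. The scalar channel of \cite{MoRuCo13} is the case $n=1$. We write
\[
M=L_H+1,\qquad k=L+1,\qquad g=\sum_{\nu=1}^n|H_\nu|^2,\qquad Y=\frac1{1+\rho gS}.
\]
Each $H_\nu$ is a polynomial of degree at most $L_H$. The vector $h$ of all $nM$ taps has i.i.d.\ $\mathcal{CN}(0,1)$ entries. It is constant in time and known at both ends, and the power constraint holds for each $h$.

The \emph{shortener} filters the $y_\nu$ and adds the results, producing a stationary sequence $z$ of finite variance. The Wiener estimate $\hat a$ of $a$ is one such sequence, and $\hat a-a$ has spectrum $Y$. More generally, completing the square at each frequency shows that every shortener and every finite filter $Q$ satisfy
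\begin{equation}\label{wiener}
\E|z_t-(Q\star a)_t|^2\ge\int|Q|^2Y .
\end{equation}

The \emph{target response} is $G=\sum_{|\ell|\le L}G_\ell x^\ell$ with $G_{-\ell}=\bar G_\ell$. It need not be nonnegative. The detector scores a candidate $b=(b_1,\dots,b_N)$ by
\[
\met(b)=2\Re\sum_{t=1}^N\bar b_tz_t-\sum_{t,t'=1}^N\bar b_tG_{t-t'}b_{t'} .
\]
For a $U$-point constellation this metric is handled by a trellis with $U^L$ states. The achievable information rate is
\[
I_{\rm AIR}=\limsup_{N\to\infty}\frac1N\,\E\Big[\met(a)-\log\E_b\,e^{\met(b)}\Big],
\]
where $\E_b$ averages over an independent copy $b$ of the input, and $h$ is held fixed.

For Gaussian inputs, the best shortener and target give the rate $-\log c(S)$ \cite{RuPr12}, where
\[
c(S)=\min\Big\{\int|u|^2Y:\ u\text{ a polynomial},\ \deg u\le L,\ u(0)=1\Big\}.
\]
This minimum is the Schur complement called $c$ in \cite{MoRuCo13}.

\subsection{Problem Formulation}

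We compare three rates, each a function of $h$ and $\rho$.
\begin{itemize}
\item $I_{\rm F}$ is the supremum of $I_{\rm AIR}$ over admissible inputs, shorteners and targets, with the flat spectrum $S=1$.
\item $I_{\rm G}=\sup_S(-\log c(S))$ is the rate of the transceiver of \cite{MoRuCo13}.
\item $I_*$ is the supremum of $I_{\rm AIR}$ over admissible inputs, transmit filters, shorteners and targets.
\end{itemize}
The DMT of a rate $I$ is
\[
d(r)=-\lim_{\rho\to\infty}\frac{\log\Pr\{I<r\log\rho\}}{\log\rho},\qquad 0<r<1 .
\]
Our bounds enclose each outage event between measurable events, so inner and outer probability give the same limit. For $L\ge L_H$ the full-complexity detector is available, and the DMT is the matched filter bound $nM(1-r)$. We therefore assume $0\le L<L_H$ when discussing the DMT.

\section{General Form of the Tradeoff}

One transmit filter and one family of constellations will suffice. By the Fej\'er--Riesz theorem, $g$ is the squared modulus of a polynomial with at most $L_H$ zeros, all in the closed unit disc. Let $\delta(x)$ be the smaller of $1$ and the distance from $x$ to these zeros. Define
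\begin{equation}\label{filter}
S_1=1,\qquad S_2(x)\propto\frac1{\delta(x)+1/\rho},\qquad\int S_2=1 .
\end{equation}
By \emph{$\varepsilon$-corner QAM} we mean the following law on a centered square QAM constellation with $U\ge4$ points, scaled to unit power. With probability $\varepsilon$ the symbol is uniform on the four corners. Otherwise it is uniform on all $U$ points.

\begin{theorem}\label{main}
Let $0\le L<L_H$ and $0<r<1$. The DMTs of $I_{\rm F}$, $I_{\rm G}$ and $I_*$ exist and equal
\begin{align*}
d_{\rm F}(r)&=\min_{0\le\tau\le r}\Big\{n\sum_{j=0}^{M-1}\big(1-r+\tau(1-2\fl)\big)^+-k\tau\Big\},\\
d_{\rm G}(r)&=\min_{\substack{\sigma,\tau\ge0\\(2k-1)\sigma+\tau\le r}}\Big\{n\sum_{j=0}^{M-1}\big(1-r+2\sigma(k-j)+2\tau(1-\fl)\big)^+-\sigma-k\tau\Big\},\\
d_*(r)&=\min_{0\le\tau\le r}\Big\{n\sum_{j=0}^{M-1}\big(1-r+2\tau(1-\fl)\big)^+-k\tau\Big\}.
\end{align*}
The curve $d_{\rm F}$ is unchanged if the flat spectrum is replaced by waterfilling, if the input is restricted to be Gaussian, or both. The spectrum $S_2$ attains $d_{\rm G}$ with Gaussian inputs. With $\varepsilon$-corner QAM and $U\asymp\rho^{r'}$, it attains an exponent of at least $d_*(r')$ at multiplexing gain $r$ whenever $r/(1-\varepsilon)<r'<1$.
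\end{theorem}

The proof occupies Appendix A.

The spectrum $S_2$ depends on neither $L$ nor $r$, and the constellation does not depend on the channel. The formulas become easier to read in terms of
\[
\Lambda_{\rm F}=\Big(2-\frac1n\Big)k,\qquad
\Lambda_{\rm G}=2k+1-\frac1{2nk},\qquad
\Lambda_*=\Big(3-\frac1{2n}\Big)k .
\]

\begin{theorem}\label{thr}
Let $0\le L<L_H$, and let $(d,\Lambda)$ be any of the three corresponding pairs. If $M\le\Lambda$, then $d(r)=nM(1-r)$ for every $r\in(0,1)$. If $M>\Lambda$, then $d(r)<nM(1-r)$ for every $r\in(0,1)$, and $d(r)=n\Lambda(1-r)$ for $r\ge1/2$.
\end{theorem}

The proof is given in Appendix B.

For $n=1$ the three conditions read $M\le k$, $M\le2k$ and $M\le5k/2$. The following picture, which the proofs do not rely on, explains these numbers. A detector of memory $L$ can neutralize $L$ spectral notches, so notches cause an outage only if there are $k$ of them. A zero within $\delta$ of the unit circle has probability of order $\delta$. Without a transmit filter it enhances the noise by $1/\delta$, so each notch accounts for one unit of diversity. The filter makes a simple zero almost harmless. A harmful notch then needs two nearby zeros, which have probability of order $\delta^5$ and enhance the noise by $\delta^{-2}$. Each notch now accounts for $5/2$ units. Gaussian inputs are also vulnerable to a more likely event, in which all the notches crowd together. This event is measured by $\sigma$.

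\section{Interlude: Gaussian Inputs on a Fixed Channel}

The weakness of Gaussian inputs is already visible without fading.

\begin{theorem}\label{fixed}
Let $n=1$ and $L\ge1$. For every fixed nonzero channel of memory at most $2L+1$, we have $I_*/\log\rho\to1$. For the channel $H(x)=(1+x)^{2L+1}$,
\[
\frac{I_{\rm G}}{\log\rho}\longrightarrow\frac{2L+1}{4L+1}.
\]
\end{theorem}

The proof is given in Appendix C.

Thus a memory constraint can overturn both parts of the classical solution: waterfilling and Gaussian inputs. The corners help because an error at a corner can point only into one quadrant. Suitable runs of corners therefore interrupt the long error sequences that the target response can barely see.

\section{Application to Uncoded Transmission}

The rate $I_{\rm AIR}$ presupposes an outer code. The curve $d_*$ can also be approached by the Viterbi algorithm alone. Consider a block of $N$ symbols within the stationary transmission. We call it \emph{terminated} if the $L$ symbols on each side are known to the receiver and are included in the metric.

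\begin{theorem}\label{uncoded}
Let $0\le L<L_H$, $0<\varepsilon<1$ and $0<r'<1$. Use the spectrum $S_2$ and $\varepsilon$-corner QAM with $U\asymp\rho^{r'}$, whose entropy is at least $(1-\varepsilon)\log U$. There are a shortener and a target for which the $U^L$-state Viterbi detector has block error probability at most $\rho^{-d_*(r')+o(1)}$ on terminated blocks of length at most polynomial in $\rho$.
\end{theorem}

The proof is given in Appendix D.

\section{Examples}

Take one antenna, five channel taps and a detector of memory one. Theorem~\ref{main} gives
\begin{align*}
d_{\rm F}(r)&=2(1-r)+2(1-2r)^++(1-4r)^+,\\
d_{\rm G}(r)&=5(1-r)-\min\{r/3,(1-r)/4\},\\
d_*(r)&=5(1-r).
\end{align*}
At $r=1/2$ the three diversity orders are $1$, $19/8$ and $5/2$. In this example $U$ states give the same tradeoff as $U^4$ states. The following table lists, for $n=1$, the least $L$ that gives the full-complexity tradeoff.
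\begin{center}
\begin{tabular}{l|cccccc}
Channel memory $L_H$ & 1&2&3&4&9&19\\\hline
Flat spectrum or waterfilling & 1&2&3&4&9&19\\
Optimal filter, Gaussian input & 0&1&1&2&4&9\\
Optimal filter and input & 0&1&1&1&3&7
\end{tabular}
\end{center}
These are high-SNR statements. The constants in our bounds grow with $L_H$ and $1/\varepsilon$, and we make no claim about the gain at a particular SNR.

\section{Conclusion}

We have found the DMT of time-invariant channel shortening on Rayleigh ISI channels with i.i.d.\ quadrature-symmetric inputs. With one antenna, waterfilling saves no memory, while the optimal transmit filter halves the number of taps that the detector needs. Favoring the corners of a QAM constellation lowers the fraction to two fifths, and no admissible input lowers it further.

\section*{Appendix A: Proof of Theorem 1}

The argument has five steps.
\begin{itemize}
\item An upper bound on the probability that $L$ zeros cannot suppress $Y$.
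\item A construction of bad channels with matching probability.
\item A lower bound on the rate of corner QAM.
\item An upper bound on the rate of every admissible input.
\item The combination of these bounds.
\end{itemize}
Throughout, $\rho$ is large. The letter $C$ denotes positive constants that depend only on $M$ and $n$, unless stated otherwise. We write $A\lesssim B$ for $A\le C(\log\rho)^CB$.

For $q\in\{1,2\}$ and $\beta\in\{2,4\}$, put
\begin{align*}
\phi_j&=1-r+\sigma(q+\beta L-2j)+\tau(q-2\fl),\\
\Phi_{q,\beta}(\sigma,\tau)&=n\sum_{j<M}\phi_j^+-\sigma-k\tau .
\end{align*}
Call $(\sigma,\tau)$ \emph{feasible} if $\sigma,\tau\ge0$ and $(1+\beta L)\sigma+\tau\le r$. Let $d_{q,\beta}(r)$ be the minimum of $\Phi_{q,\beta}$ over feasible pairs. It is continuous in $r$. Since $\phi_j$ is nonincreasing in $j$,
\begin{equation}\label{partial}
\sum_{j<M}\phi_j^+=\max_{0\le J\le M}\sum_{j<J}\phi_j .
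\end{equation}
Finally, let
\[
c_\beta(S)=\min\Big\{\int|u|^\beta Y:\ u(x)=\prod_{i=1}^L(1-\bar x_ix),\ |x_i|=1\Big\}.
\]
In particular, $c(S)\le c_2(S)$.

\subsection*{Step 1: Bad channels are rare}

\begin{lemma}\label{rare}
$\Pr\{c_\beta(S_q)>\rho^{-r}\}\le\rho^{-d_{q,\beta}(r)+o(1)}$.
\end{lemma}

\begin{IEEEproof}
Let $\Omega$ be the part of the circle where $\delta\ge1/\rho$. Its complement has measure at most $C/\rho$, and $\int(\delta+1/\rho)^{-1}\le C\log\rho$. Hence $S_q\gtrsim\delta^{1-q}$ on $\Omega$. With
\[
W=\frac{\delta}{1+\rho g\delta^{1-q}},
\]
we have $Y\lesssim W/\delta$ on $\Omega$. Every $u$ in the definition of $c_\beta$ therefore satisfies
\begin{equation}\label{supb}
\int|u|^\beta Y\lesssim\rho^{-1}+\max_\Omega W|u|^\beta .
\end{equation}

Choose weighted Fekete points \cite{SaTo97}, that is, points $x_1,\dots,x_k\in\Omega$ maximizing $\prod_iW(x_i)\prod_{i<l}|x_i-x_l|^\beta$. For $u_i(x)=\prod_{l\ne i}(1-\bar x_lx)$, the maximum in \eqref{supb} is attained at $x_i$. Let $\delta_{il}$ be
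\[
\max\{|x_i-x_l|/2,\ \delta(x_i),\ \delta(x_l)\}
\]
rounded down to a power of two. If $c_\beta(S_q)>\rho^{-r}$, then \eqref{supb} gives $W(x_i)\prod_{l\ne i}\delta_{il}^\beta\gtrsim\rho^{-r}$ for every $i$. Since $W\le\delta$ and $W\le\delta^q/(\rho g)$, it follows that
\begin{equation}\label{witness}
\delta_{ii}\prod_{l\ne i}\delta_{il}^\beta\gtrsim\rho^{-r},\qquad
g(x_i)\lesssim\rho^{r-1}\delta_{ii}^q\prod_{l\ne i}\delta_{il}^\beta .
\end{equation}

There are at most $(C\log\rho)^{k^2}$ possible matrices $(\delta_{il})$, so it suffices to treat one of them. Write $\delta_{il}=\rho^{-D_{il}}$, so that $0\le D_{il}\le D_{ii}$. Let $\sigma$ be the mean off-diagonal entry of $D$, with $\sigma=0$ if $k=1$. Let $\sigma+\tau$ be the mean diagonal entry. Then $\sigma,\tau\ge0$, and averaging the logarithm of the first inequality in \eqref{witness} gives
\begin{equation}\label{feas}
(1+\beta L)\sigma+\tau\le r+o(1).
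\end{equation}

Round $x_i$ to a fixed grid on the circle with spacing comparable to $\delta_{ii}$, making an error of at most $\delta_{ii}/4$. Let $\cJ_i$ be the arc of points within $\delta_{ii}/4$ of the rounded point. On $\cJ_i$, the distance to each zero is at most twice its value at $x_i$. The bound on $g$ in \eqref{witness} thus holds on all of $\cJ_i$.

We count the possible systems of arcs. Some row $i_0$ of $D$ has off-diagonal sum at least $L\sigma$. There are at most $C/\delta_{i_0i_0}$ choices for $\cJ_{i_0}$, and then at most $C\delta_{ii_0}/\delta_{ii}$ choices for each other $\cJ_i$. The total is at most
\begin{equation}\label{count}
C\rho^{k(\sigma+\tau)-L\sigma}=C\rho^{\sigma+k\tau}.
\end{equation}

Fix a system that occurs, and integers $m_i\ge0$ with sum $J\le M$. Visit the arcs in order of increasing length. Select $m_i$ nodes in $\cJ_i$, each at distance at least $\delta_{ii}/C$ from all earlier nodes. Distinct nodes selected from $\cJ_i$ and $\cJ_l$ are then at least $\delta_{il}/C$ apart. This is automatic if $|x_i-x_l|\ge2\max\{\delta(x_i),\delta(x_l)\}$, and otherwise it follows from the selection rule.

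The values of $H_\nu$ at the $J$ nodes are jointly Gaussian. By the Cauchy--Binet formula, their covariance determinant is at least the squared modulus of the Vandermonde determinant of the nodes. Bound their density by its maximum, and use the independence of the antennas. The probability that $g$ obeys the bounds on all the arcs is then $\lesssim\rho^{-n\mathcal E(m)}$, where
\[
\mathcal E(m)=\sum_im_i\Big(1-r+qD_{ii}+\beta\sum_{l\ne i}D_{il}\Big)-\sum_im_i(m_i-1)D_{ii}-\sum_{i\ne l}m_im_lD_{il}.
\]
Take the $m_i$ to differ by at most one. The average of $\mathcal E$ over their permutations is
\[
J\big(1-r+q(\sigma+\tau)+\beta L\sigma\big)-\sigma J(J-1)-\tau\sum_im_i(m_i-1)=\sum_{j<J}\phi_j .
\]
By \eqref{partial}, some $m$ has $\mathcal E(m)\ge\sum_{j<M}\phi_j^+$. A union bound using \eqref{count} gives a probability $\lesssim\rho^{-\Phi_{q,\beta}(\sigma,\tau)}$, and \eqref{feas} completes the proof.
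\end{IEEEproof}

\subsection*{Step 2: A family of bad channels}

Set $\gamma=(\log\rho)^{-2}$ and $\zeta_i=\exp(2\pi\mathrm{i}(i-1)\rho^{-\sigma}/k)$ for $1\le i\le k$. These points have mutual distances of order $\rho^{-\sigma}$. For $\sigma=0$ they are the $k$th roots of unity.

\begin{lemma}\label{bad}
Let $\beta=2$, and let $(\sigma,\tau)$ be feasible with $\phi_k\ge0$. With probability $\gtrsim\rho^{-\Phi_{q,2}(\sigma,\tau)}$, the following holds. We have $g\le C$, and there are a point $x_1$ on the circle and arcs $\cJ_i$ lying within $\gamma\rho^{-\sigma}$ of $x_1\zeta_i$ such that
\begin{equation}\label{mass}
\int_{\cJ_i}Y\gtrsim\rho^{-r+2L\sigma},\qquad 1\le i\le k .
\end{equation}
For $q=2$ this holds for all $S$ with $\int S\le1$. For $q=1$ it holds for all $S\le2M+2$. In both cases $c(S)\gtrsim\rho^{-r}$.
\end{lemma}

\begin{IEEEproof}
Consider the $k$-tuples $\mathbf x$ on the circle with $|x_i-x_1\zeta_i|\le\gamma\rho^{-\sigma}/2$ for all $i$. They have measure $\gtrsim\rho^{-L\sigma}$. For such a tuple, let $B_j$ be the monic polynomial whose zeros are the first $j$ terms of the periodic sequence $x_1,\dots,x_k,x_1,\dots$. Expand
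\[
H_\nu=\sum_{j<M}\eta_{\nu j}B_j .
\]
The map from $\eta$ to $h$ is triangular, with unit diagonal and bounded entries. Recall that $k<M$. Let $\mathcal A(\mathbf x)$ be the event
\[
\tfrac12\le|\eta_{1k}|\rho^{\phi_k/2}\le1,\qquad
|\eta_{\nu j}|\le\gamma^2\rho^{-\phi_j^+/2}\quad\text{for }(\nu,j)\ne(1,k).
\]
On this event $h$ is bounded, so $g\le C$ and the Gaussian density is bounded below. Hence $\Pr\mathcal A(\mathbf x)\gtrsim\rho^{-n\sum_j\phi_j^+}$.

Let $\delta_0=\gamma\rho^{-\sigma-\tau}/2$. On the complex disc of radius $\delta_0$ about $x_i$,
\[
|B_j|\le C\rho^{-\sigma j-\tau\fl}=C\rho^{(\phi_j-\phi_0)/2}.
\]
Let $\cJ_i$ be the intersection of this disc with the circle. On $\mathcal A(\mathbf x)$ we get $g\le C\rho^{-\phi_0}$ on $\cJ_i$. On the boundary of the disc, $|\eta_{1k}B_k|\ge\gamma\rho^{-\phi_0/2}/C$, while the other terms of $H_1$ total at most $C\gamma^2\rho^{-\phi_0/2}$. By Rouch\'e's theorem, $H_1$ has a zero in each disc.

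For a given $h$, the tuples $\mathbf x$ with $h\in\mathcal A(\mathbf x)$ therefore have measure at most $C\delta_0^k$. Fubini's theorem gives
\[
\Pr\bigcup_{\mathbf x}\mathcal A(\mathbf x)\gtrsim\delta_0^{-k}\rho^{-L\sigma}\rho^{-n\sum_j\phi_j^+}\gtrsim\rho^{-\Phi_{q,2}(\sigma,\tau)} .
\]

The mean of $S$ over $\cJ_i$ is at most $C\delta_0^{1-q}$. By Jensen's inequality and feasibility,
\[
\int_{\cJ_i}Y\ge\frac{\delta_0/C}{1+\rho^{1-\phi_0}\delta_0^{1-q}}
\gtrsim\min\{\rho^{-\sigma-\tau},\rho^{-r+2L\sigma}\}=\rho^{-r+2L\sigma}.
\]
Finally, let $\deg u\le L$ and $u(0)=1$, and let $x_i'$ minimize $|u|$ on $\cJ_i$. Lagrange interpolation at these $k$ points gives $1\le C\rho^{L\sigma}\max_i|u(x_i')|$. Together with \eqref{mass}, this yields $\int|u|^2Y\gtrsim\rho^{-r}$.
\end{IEEEproof}

\subsection*{Step 3: The rate of corner QAM}

\begin{lemma}\label{qam}
Fix $0<\varepsilon<1$. For every channel, spectrum $S$ and size $U$, there are a shortener and a target with which $\varepsilon$-corner QAM satisfies
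\[
I_{\rm AIR}\ge(1-\varepsilon)\log\min\{U,1/c_4(S)\}-C .
\]
Here and in the proof, $C$ depends only on $L$ and $\varepsilon$.
\end{lemma}

\begin{IEEEproof}
Let $u$ attain $c_4(S)$, and let $\lambda=\min\{U,1/c_4(S)\}$, so that $\lambda\ge16^{-L}$. Choose $G=\lambda|u|^2$ and $z=G\star\hat a$, and put $v=|u|^2\star(\hat a-a)$. The symbols are bounded by an absolute constant. Thus $v_t$ is a linear combination of bounded independent centered variables plus a Gaussian variable, and
\begin{equation}\label{vmom}
\E|v_t|^2=c_4(S),\qquad \E|v_t|^4\le Cc_4(S)^2 .
\end{equation}
For a candidate $b$, let $e=b-a$ on $\{1,\dots,N\}$ and $e=0$ elsewhere. Then
\begin{equation}\label{diff}
\met(b)-\met(a)=\lambda\Big(2\Re\sum_t\bar e_tv_t-\|u\star e\|^2\Big)+O(\lambda).
\end{equation}
The last term comes from the ends of the block and is bounded uniformly in $N$ and $b$.

We claim that all candidates satisfy
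\begin{equation}\label{coer}
\|u\star e\|^2\ge\sum_t\theta_t|e_t|^2,\qquad\theta_t=R_t^{-2L-3}/C\le1,
\end{equation}
where $R_t\ge1$ is a stationary sequence determined by $a$, with $\Pr\{R_t>s\}\le Ce^{-s/C}$. For $L=0$, take $R_t=1$.

Let $L\ge1$. The $j$th Taylor coefficient of $1/u$ has modulus at most $(j+1)^L$. There is consequently a polynomial $Q$ of degree less than $L$, with bounded coefficients, such that
\[
Qu=\sum_{j<2L}\chi_jx^j,\qquad\chi_0=\dots=\chi_{L-1}=1 .
\]
Choose $\psi$ so that every nonzero $e^{\mathrm{i}\psi}\chi_j$ has argument at least $\pi/(16L)$ away from the multiples of $\pi/2$. This excludes at most half of all $\psi$. For each corner $\kappa$, the differences between constellation points and $\kappa$ lie in a quadrant, and the four corners give all four quadrants. We can therefore select corners $\kappa_0,\dots,\kappa_{2L-1}$ such that every constellation point $b_0$ satisfies
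\[
\Re\big(e^{\mathrm{i}\psi}\chi_j(b_0-\kappa_j)\big)\ge\sin\Big(\frac{\pi}{16L}\Big)\,|\chi_j|\,|b_0-\kappa_j| .
\]
Call $t_0$ a \emph{reset time} if $a_{t_0-j}=\kappa_j$ for $0\le j<2L$. Summing the last inequality over $j$ at such a time gives
\begin{equation}\label{reset}
\sum_{j<L}|e_{t_0-j}|\le C|(Q\star u\star e)_{t_0}|\le C\sum_{j<L}|(u\star e)_{t_0-j}| .
\end{equation}
Positions outside the block contribute zero, so \eqref{reset} holds wherever $t_0$ lies.

Let $t-R_t$ be the last reset time before $t$. The reset word has probability at least $(\varepsilon/4)^{2L}$, so disjoint windows give the stated tail bound. Solve for $e_t$ recursively from $u\star e$ and the $L$ initial values bounded in \eqref{reset}. The bound on the coefficients of $1/u$ gives
\[
|e_t|\le CR_t^L\sum_{0\le t-s<R_t+L}|(u\star e)_s| .
\]
In this sum $1+t-s\le kR_t$. The Cauchy--Schwarz inequality now yields
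\[
R_t^{-2L-3}|e_t|^2\le C\sum_{s\le t}\frac{|(u\star e)_s|^2}{(1+t-s)^2}.
\]
Summing over $t$ proves \eqref{coer}.

Insert \eqref{coer} in \eqref{diff}, and use $2|e_tv_t|\le\theta_t|e_t|^2/2+2|v_t|^2/\theta_t$. The average over $b$ then factors, so
\begin{equation}\label{single}
I_{\rm AIR}\ge-2\lambda\,\E\frac{|v_0|^2}{\theta_0}-\E\log Z,\qquad
Z=\E_{b_0}\exp\big(-\lambda\theta_0|b_0-a_0|^2/2\big).
\end{equation}
The first term is at least $-C$, by \eqref{vmom} and the Cauchy--Schwarz inequality.

We always have $Z\le1$. Suppose that $a_0$ is at distance $\Delta>0$ from the nearest corner. The grid spacing is of order $U^{-1/2}$, so the uniform component of $b_0$ contributes at most $C/U+C/(\lambda\theta_0)$ to $Z$. The corner component contributes at most $2/(\lambda\theta_0\Delta^2)$. Since $\lambda\le U$, we obtain $Z\le C/(\lambda\theta_0\Delta^2)$. Both $\E\log(1/\theta_0)$ and $\E[\log(1/\Delta);\Delta>0]$ are at most $C$. Moreover, $\Pr\{\Delta>0\}=(1-\varepsilon)(1-4/U)$ and $(\log\lambda)/U\le1$. Substitution in \eqref{single} proves the lemma.
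\end{IEEEproof}

\subsection*{Step 4: A converse for every admissible input}

\begin{lemma}\label{conv}
Suppose that $g\le C$ and $\int S\le1$. Suppose also that there are arcs $\cJ_1,\dots,\cJ_k$, lying within $\gamma$ of the respective points of a rotated set of $k$th roots of unity, with $\int_{\cJ_i}Y\ge\eta>0$. Then every admissible input, shortener and target satisfy
\[
I_{\rm AIR}\le\log(1/\eta)+C\frac{\log\rho}{\log\log\rho}.
\]
\end{lemma}

\begin{IEEEproof}
Let $f$ be the coefficient of $a_t$ in $z_t$. Define
\[
\tilde G=G-G_0+f,\quad v=z-\tilde G\star a,\quad\Sigma^2=\E|v_t|^2,\quad
\Gamma=\max_{\ell\ne0}|G_\ell|,\quad\alpha=\E|a_t|,
\]
with $\Gamma=0$ if $L=0$. The variable $v_t$ is independent of $a_t$. It is a sum of independent symmetric terms $V_j$, each Gaussian or a multiple of a symbol. Khintchine's and Jensen's inequalities give
\begin{equation}\label{khin}
C\,\E|v_t|\ge\E\Big(\sum_j|V_j|^2\Big)^{1/2}\ge\Big(\sum_j(\E|V_j|)^2\Big)^{1/2}\ge\alpha\Sigma/2 .
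\end{equation}

By \eqref{wiener}, each $\cJ_i$ contains a point where $|\tilde G|\le\Sigma/\sqrt\eta$. The function $\tilde G$ has Lipschitz constant at most $C\Gamma$. Its average over the rotated roots of unity is $f$, because $L<k$. Hence
\begin{equation}\label{quad}
|f|\le\Sigma/\sqrt\eta+C\gamma\Gamma .
\end{equation}
Also, $(\int|\tilde G|)^2\le\Sigma^2\int Y^{-1}\le C\rho\Sigma^2$, so
\begin{equation}\label{floor}
|f|+\Gamma\le C\sqrt\rho\,\Sigma .
\end{equation}

\emph{Resampling within cells.} For $\xi>0$, tile the quadrant $\{\Re>0,\ \Im\ge0\}$ by half-open squares of side $\xi$. Rotate this tiling into the other quadrants, and make the origin a separate cell. Write $[a]_\xi$ for the cell of $a$, and $\mathsf H$ for entropy.

Given $a$ and $z$, draw all $b_t,b_t'$ independently from the input law conditioned on the cell $[a_t]_\xi$. Put
\[
\mu_t=(b_t+b_t')/2,\qquad\Delta_t=b_t-b_t',\qquad D=\E|\Delta_t| .
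\]
Then $|\Delta_t|\le2\xi$ and $|a_t-\mu_t|\le2\xi$. The law of $\Delta_t$ is invariant under multiplication by $\mathrm i$. Every complex number $w$ therefore satisfies
\begin{equation}\label{rot}
\E|\Re(\bar\Delta_tw)|\ge D|w|/2 .
\end{equation}
For $s\in\{\pm1\}^N$, let $b^s_t=\mu_t+s_t\Delta_t/2$. Each $b^s$ has the same conditional law as $b$. Restrict the inner average in $I_{\rm AIR}$ to candidates in the same cells as $a$. That average is then at least
\[
\prod_t\Pr([a_t]_\xi)\;2^{-N}\,\E\Big[\sum_se^{\met(b^s)}\Bigm|a,z\Big]
\ge\prod_t\Pr([a_t]_\xi)\;2^{-N}\exp\E\Big[\max_s\met(b^s)\Bigm|a,z\Big].
\]
The sequences $a$ and $b$ have the same law, so their quadratic terms have equal means. It follows that
\[
\E[\met(a)-\met(b)]=N\,\Re f\;\E|\Delta_t|^2\le2N|f|\xi D .
\]
Consequently,
\begin{equation}\label{master}
I_{\rm AIR}\le\mathsf H([a_0]_\xi)+\log2+2|f|\xi D-T,
\end{equation}
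where
\[
T=\liminf_{N\to\infty}\frac1N\,\E\Big[\max_s\met(b^s)-2^{-N}\sum_s\met(b^s)\Big].
\]

\emph{Two lower bounds on $T$.} After subtracting its average over $s$, the metric $\met(b^s)$ equals
\[
\sum_ts_tX_t-\frac12\sum_{\ell=1}^L\sum_{t>\ell}s_ts_{t-\ell}\,\Re(\bar\Delta_tG_\ell\Delta_{t-\ell}),
\]
where, for $L<t\le N-L$,
\[
X_t=\Re\Big(\bar\Delta_t\Big[fa_t-G_0\mu_t+v_t+\sum_{\ell\ne0}G_\ell(a_{t-\ell}-\mu_{t-\ell})\Big]\Big).
\]
The variable $v_t$ is symmetric and independent of $(a_t,b_t,b_t')$. Using \eqref{rot} and \eqref{khin}, we get
\[
\E|X_t|\ge\E|\Re(\bar\Delta_tv_t)|-C\Gamma\xi D\ge\alpha\Sigma D/C-C\Gamma\xi D .
\]
Set $s_t$ equal to the sign of $X_t$ on one residue class modulo $k$, and choose the other signs uniformly and independently. No quadratic term joins two positions of this class, so all quadratic terms average to zero. This proves
\begin{equation}\label{T1}
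T\ge\alpha\Sigma D/C-C\Gamma\xi D .
\end{equation}

If $L\ge1$, fix $\ell\ge1$ with $|G_\ell|=\Gamma$. Select at least half of the pairs $(t-\ell,t)$ so that the selected pairs are disjoint. On each of them, choose one sign uniformly and the other so that the quadratic term of the pair is nonnegative. Make these choices independently, and choose all remaining signs uniformly and independently. Every other term averages to zero, and \eqref{rot} gives
\begin{equation}\label{T2}
T\ge\Gamma D^2/8 .
\end{equation}
This inequality is trivial for $L=0$.

\emph{Choice of the cell size.} Let $K=\lceil\log\rho\rceil$ and $\xi_j=\alpha\sqrt\eta\,K^{-2-j}$. Let $D_j$ be the value of $D$ for $\xi=\xi_j$. Stop at the first $j\ge0$ for which $D_j\ge\xi_j/K$ or $\xi_j\le\alpha/\rho$. Since $\eta\le1$, this index is at most $\log\rho/\log K$. We claim that $2|f|\xi D\le T$ at this cell size.

If $D\ge\xi/K$, then \eqref{T2} gives $\Gamma\xi D\le8KT$, and \eqref{T1} gives $\alpha\Sigma D\le CKT$. By \eqref{quad},
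\[
2|f|\xi D\le2K^{-2}\alpha\Sigma D+C\gamma\Gamma\xi D\le CT/K\le T .
\]
If instead $\xi\le\alpha/\rho$, then \eqref{floor} gives $(|f|+\Gamma)\xi\le C\rho^{-1/2}\alpha\Sigma$, and the claim follows from \eqref{T1}. In either case \eqref{master} reduces to
\[
I_{\rm AIR}\le\mathsf H([a_0]_{\xi_j})+\log2 .
\]

It remains to bound this entropy. For any complex random variable $X$ and constant $w$,
\begin{equation}\label{ent}
\mathsf H([X]_\xi)\le2\log\big(1+\E|X-w|/\xi\big)+C .
\end{equation}
To see this, bound the entropy by the cross-entropy with cell probabilities proportional to $\exp(-\mathrm{dist}(\text{cell},w)/(\xi+\E|X-w|))$. With $w=0$, \eqref{ent} gives
\[
\mathsf H([a_0]_{\xi_0})\le\log(1/\eta)+4\log K+C .
\]
The partitions are nested. For $i<j$, apply \eqref{ent} within each cell of size $\xi_i$, with $X=b_0$ and $w=b_0'$. Averaging and using concavity gives
\[
\mathsf H\big([a_0]_{\xi_{i+1}}\bigm|[a_0]_{\xi_i}\big)\le2\log(1+D_i/\xi_{i+1})+C\le C,
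\]
because $D_i<\xi_{i+1}$ before the stopping index. Summing over $i<j$ proves the lemma.
\end{IEEEproof}

\subsection*{Step 5: Combining the bounds}

By definition, $d_{2,2}=d_{\rm G}$. In the other three cases $\beta\ge q+1$, and
\[
\phi_j(\sigma,\tau)-\phi_j(0,\tau+k\sigma)=\sigma\big((\beta-q)L-2(j\bmod k)\big).
\]
All partial sums of the right side are nonnegative, since $\sum_{j<i}(L-2j)=i(k-i)$ for $i\le k$. Also, $\sigma+k\tau\le k(\tau+k\sigma)$, and $(0,\tau+k\sigma)$ is feasible whenever $(\sigma,\tau)$ is. By \eqref{partial}, the minimum of $\Phi_{q,\beta}$ is attained at $\sigma=0$. Thus
\[
d_{1,2}=d_{1,4}=d_{\rm F},\qquad d_{2,4}=d_* .
\]

\emph{Achievability.} For Gaussian inputs, use $c\le c_2$ and Lemma~\ref{rare} with $\beta=2$. For corner QAM, take $r/(1-\varepsilon)<r'<1$ and $U\asymp\rho^{r'}$. By Lemma~\ref{qam}, an outage at large $\rho$ implies $c_4(S_q)>\rho^{-r'}$. Lemma~\ref{rare} gives an exponent of at least $d_{q,4}(r')$. Now let $\varepsilon\to0$ and $r'\to r$.

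\emph{Converse.} For $I_{\rm G}$, apply Lemma~\ref{bad} with $q=2$ at a minimizing pair. The hypothesis holds because $\phi_k=1-r$.

For $I_*$, apply it with $q=2$, $\sigma=0$ and a minimizing $\tau$, and then apply Lemma~\ref{conv} with $\eta\gtrsim\rho^{-r}$.

For $I_{\rm F}$, do the same with $q=1$. Here $\phi_k=1-r-\tau$. A minimizer with $\tau\le1-r$ exists, because beyond that point $\Phi_{1,2}(0,\tau)=nk(1-r+\tau)-k\tau$ is nondecreasing. The last assertion of Lemma~\ref{bad} covers Gaussian inputs with the flat spectrum.

In each case the rate is at most $(r+o(1))\log\rho$ with probability $\gtrsim\rho^{-d(r)}$. Applying this at multiplexing gains that increase to $r$, and using continuity, proves the converse.

\emph{Waterfilling.} Here $S=(\theta-1/(\rho g))^+$ with $\int S=1$, so $\theta\ge1$. Thus $Y\le2/(1+\rho g)$, and the achievability proof for $S_1$ applies. Next, $g\le M\|h\|^2$ and $\int g=\|h\|^2$, so $g\ge\|h\|^2/2$ on a set of measure at least $1/(2M)$. If $\rho\|h\|^2\ge1$, this forces $S\le\theta\le2M+2$, and the converse for $q=1$ applies. The remaining channels have probability $O(\rho^{-nM})$, which is negligible because $d_{\rm F}(r)\le nM(1-r)$. \hfill$\blacksquare$

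\section*{Appendix B: Proof of Theorem 2}

For integers $J\ge0$, define
\[
A(J)=1+nJ(J-2k-1),\qquad F_q(J)=k+n\sum_{j<J}(2\fl-q),
\]
and interpolate linearly. By \eqref{partial}, each expression minimized in Theorem~\ref{main} has the form
\begin{equation}\label{dual}
\max_{0\le J\le M}\big\{n(1-r)J-\sigma A(J)-\tau F_q(J)\big\},
\end{equation}
with $J$ real. Here $q=1$ for $d_{\rm F}$ and $q=2$ otherwise, and $\sigma=0$ except for $d_{\rm G}$.

The functions $F_1$, $A$ and $F_2$ are convex and nonpositive at $J=k$. Their largest zeros are $\Lambda_{\rm F}$, $\Lambda_{\rm G}$ and $\Lambda_*$, respectively, and $\Lambda_{\rm G}\le\Lambda_*$. Taking $J=\min\{M,\Lambda\}$ in \eqref{dual} gives
\begin{equation}\label{low}
d(r)\ge n\min\{M,\Lambda\}(1-r).
\end{equation}
The choice $\sigma=\tau=0$ gives $d(r)\le nM(1-r)$, which settles the case $M\le\Lambda$.

Let $M>\Lambda$. For small $\sigma$ and $\tau$, the maximum in \eqref{dual} is at $J=M$. There $A(M)>0$ in the case of $d_{\rm G}$, and $F_q(M)>0$ in the other two cases. A small positive value of the corresponding variable shows that $d(r)<nM(1-r)$.

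For $r\ge1/2$, take $\tau=1-r$ for $d_{\rm F}$, take $\sigma=(1-r)/(2k)$ and $\tau=0$ for $d_{\rm G}$, and take $\tau=(1-r)/2$ for $d_*$. These choices are feasible. The sums of positive parts are $2k(1-r)$, $(2k+1)(1-r)$ and $3k(1-r)$, respectively. Each expression therefore equals $n\Lambda(1-r)$, matching \eqref{low}. \hfill$\blacksquare$

\section*{Appendix C: Proof of Theorem 3}

Constants may now depend on the fixed channel and on $L$. At each zero of $H$ on the unit circle, of multiplicity $m$, give $u$ a zero of multiplicity $\lfloor m/2\rfloor$. This uses at most $L$ zeros. Place the remaining ones anywhere on the circle. Since $4\lfloor m/2\rfloor\ge2m-2$, we have $|u|^4\le Cg/\delta^2$. With the spectrum $S_2$, it follows that $|u|^4Y\lesssim1/(\rho\delta)$ wherever $\delta\ge1/\rho$. Hence $c_4(S_2)\lesssim1/\rho$.

Lemma~\ref{qam}, with $U\asymp\rho$ and arbitrarily small $\varepsilon$, gives $\liminf I_*/\log\rho\ge1$. No achievable rate exceeds the capacity, which is at most $\log(1+\rho\max g)$. This proves the first statement.

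For $H=(1+x)^{2L+1}$, let $\delta_0=\rho^{-1/(4L+1)}$. The choice $u=(1+x)^L$ gives
\[
c(S_2)\lesssim\rho^{-1}+\int_0^1\frac{s^{2L}\,ds}{1+\rho s^{4L+1}}\lesssim\delta_0^{2L+1}.
\]
Conversely, take $k$ arcs of length $\delta_0$, separated by gaps of length $\delta_0$, within $C\delta_0$ of $-1$. On each of them $g\le C\delta_0^{4L+2}$, and any $S$ has mean at most $C/\delta_0$. By Jensen's inequality, the integral of $Y$ over each arc is at least $\delta_0/C$. Lagrange interpolation, as in Lemma~\ref{bad}, gives $c(S)\ge\delta_0^{2L+1}/C$ for every $S$. \hfill$\blacksquare$

\section*{Appendix D: Proof of Theorem 4}

Use the shortener and target of Lemma~\ref{qam}. On a terminated block, \eqref{diff} holds without its last term. The minimum distance of the constellation is $d_{\min}\asymp\rho^{-r'/2}$. By \eqref{coer}, the transmitted block is the unique maximizer of the metric whenever
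\begin{equation}\label{ok}
2|v_t|<\theta_td_{\min}\qquad\text{for }1\le t\le N .
\end{equation}
Fix $r''\in(r',1)$, and consider a channel with $c_4(S_2)\le\rho^{-r''}$. The variable $v_t$ is sub-Gaussian with variance parameter at most $Cc_4(S_2)$. Each of the events $|v_t|>\rho^{-r''/2}\log\rho$ and $R_t>\log^2\rho$ therefore has probability at most $C\exp(-\log^2\rho/C)$. If neither occurs at any position, then \eqref{ok} holds for large $\rho$.

Since $N$ is polynomial in $\rho$, the error probability on these channels decays faster than any power of $\rho$. By Lemma~\ref{rare}, the other channels have probability at most $\rho^{-d_*(r'')+o(1)}$. Letting $r''\to r'$ completes the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Hi88} W. Hirt and J. L. Massey, ``Capacity of the discrete-time Gaussian channel with intersymbol interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.
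\bibitem{Fo72} G. D. Forney, Jr., ``Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, 1972.
\bibitem{FaMa73} D. D. Falconer and F. R. Magee, ``Adaptive channel memory truncation for maximum likelihood sequence estimation,'' \emph{Bell Syst. Tech. J.}, vol. 52, 1973.
\bibitem{GaLaTe00} A. Ganti, A. Lapidoth, and I. E. Telatar, ``Mismatched decoding revisited: General alphabets, channels with memory, and the wide-band limit,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{AbLa00} I. Abou-Faycal and A. Lapidoth, ``On the capacity of reduced-complexity receivers for intersymbol interference channels,'' in \emph{Proc. Conf. Inf. Sci. Syst.}, 2000.
\bibitem{RuPr12} F. Rusek and A. Prlja, ``Optimal channel shortening for MIMO and ISI channels,'' \emph{IEEE Trans. Wireless Commun.}, vol. 11, 2012.
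\bibitem{RuEd14} F. Rusek and O. Edfors, ``An information theoretic characterization of channel shortening receivers,'' arXiv:1402.7258.
\bibitem{MoRuCo13} A. Modenini, F. Rusek, and G. Colavolpe, ``Optimal transmit filters for ISI channels under channel shortening detection,'' \emph{IEEE Trans. Commun.}, vol. 61, 2013; arXiv:1310.6265.
\bibitem{ZhTs03} L. Zheng and D. N. C. Tse, ``Diversity and multiplexing: A fundamental tradeoff in multiple-antenna channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{GrTs09} L. H. Grokop and D. N. C. Tse, ``Diversity--multiplexing tradeoff in ISI channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{Sl06} D. Slock, ``Diversity aspects of linear and decision-feedback equalizers for frequency-selective multi-antenna channels,'' in \emph{Proc. Asilomar Conf. Signals, Syst., Comput.}, 2006.
\bibitem{Sl08} D. Slock, ``Diversity-multiplexing tradeoff of simplified receivers for frequency-selective MIMO channels,'' in \emph{Proc. EUSIPCO}, 2008.
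\bibitem{TaNoAl11} A. Tajer, A. Nosratinia, and N. Al-Dhahir, ``Diversity analysis of symbol-by-symbol linear equalizers,'' \emph{IEEE Trans. Commun.}, vol. 59, 2011; arXiv:1104.2784.
\bibitem{Hu19} W. Huleihel, S. Salamatian, N. Merhav, and M. M\'edard, ``Gaussian intersymbol interference channels with mismatch,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{MaZh08} X. Ma and W. Zhang, ``Fundamental limits of linear equalizers: Diversity, capacity, and complexity,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{SaTo97} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\end{thebibliography}

\end{document}
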